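# Rank by Eye, Weigh a Few: How Many Real Trials an Evaluator Can Replace

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulators and automatic judges are built to save real trials. Viola (2026) showed that their reported agreement with reality guarantees little about a decision made with no trials: an evaluator whose mean maximum rank violation (MMRV) is zero can deploy the worst policy. We determine how many trials remain necessary. Without an evaluator, deploying one of $K$ policies within $\varepsilon$ of the best, with probability $1-\delta$, takes order $K\varepsilon^{-2}\log(1/\delta)$ trials. First, with an MMRV of $v$ it takes

$$\Theta\Big(\frac{k}{\varepsilon^2}\log\frac1\delta+\frac1{\varepsilon^3}\log\frac Kk\Big),\qquad k=\min\Big\{K,\ \frac1\varepsilon+\frac{Kv}{\varepsilon^2}\Big\},$$

with universal constants. Correct orders within tasks thus make the cost logarithmic in $K$. Second, we find the counts for pairwise accuracy and Spearman's coefficient up to logarithms, and a threshold for the pooled correlation. For large $K$, no fixed imperfect value of these three saves more than a universal constant factor. Third, the MMRV's saving needs no trust. Over any sequence of decisions, a procedure told nothing about the evaluator keeps its expected average regret within $\varepsilon$. It pays the optimal count for the true average MMRV, plus an audit cost that does not grow with the number of decisions.

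## 1 Introduction

In 1952, McIntyre proposed a cheap way to estimate the yield of a pasture: rank small sets of plots by eye, then cut and weigh one plot from each set. The eye supplied no weights, and it could err, but it reduced the weighing.

A simulator or a language-model judge plays the part of the eye. A team has $K$ policies and wants to deploy the one with the best average over its tasks. It can score them all cheaply and test a few for real. Viola (2026) bounded what the team can lose by following the scores, given a published agreement statistic. A correlation becomes vacuous as $K$ grows. The MMRV of SIMPLER (Li et al., 2024) cannot certify deployment at any value, because it sees orders within tasks and not levels across them.

Those bounds concern a team that runs no trials. Most teams run some, and want to know how many the evaluator lets them skip. The following real success rates show both the obstacle and its limit.

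| | A | B | C | D |
|---|---|---|---|---|
| task 1 | .2 | .4 | .6 | .8 |
| task 2 | .8 | .6 | .4 | .2 |

Let the evaluator order both rows correctly. Raise any one rate on task 1 by $.2$. That policy is now best by ten points and the MMRV is still zero, so all four policies are candidates. But each such hiding place uses up $.2$ of the range $[0,1]$. Only five fit, however many policies there are. We show that this limit holds for any number of tasks, and we measure how rank violations weaken it. There are three findings.

- **Correct orders make deployment exponentially cheaper, and the saving degrades linearly with the MMRV.** At an MMRV of zero, the trial count is logarithmic in $K$. At an MMRV of $v$ and large $K$, a share of order $\min\{1,v/\varepsilon^2\}$ of the trials remains. The bounds match in all four parameters (Theorem 1).
- **The other usual statistics must approach perfection as $K$ grows.** To save more than a constant factor, pairwise accuracy must be within order $\varepsilon/K$ of one. Pearson's and Spearman's coefficients must be within order $\varepsilon^2/K$ (Theorem 2).
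- **Over repeated decisions, the evaluator need not be validated in advance.** Random audits recover the optimal count for an unknown and changing MMRV. The policies may be new each time, and may be trained against the evaluator (Theorem 3).

None of these results assumes a model of the evaluator's errors.

## 2 Setting

**Tables and trials.** We use Viola's notation. The outcome table $p\in[0,1]^{K\times T}$ holds the real success rate of each policy on each task. Here it is unknown. The score table $y\in\mathbb R^{K\times T}$ is known. Scores within a task are distinct; any ties are broken before a statistic is computed. Policy $i$ has mean $\mu_i=\frac1T\sum_tp_{it}$, and deploying it has regret $\max_j\mu_j-\mu_i$.

A *trial* of policy $i$ on task $t$ returns an independent Bernoulli variable of mean $p_{it}$. The upper bounds allow any variable in $[0,1]$ with that mean. A *procedure* sees $y$, runs trials chosen adaptively and possibly at random, and deploys one policy.

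**Statistics.** A pair $i,j$ is *inverted* on task $t$ if $(y_{it}-y_{jt})(p_{it}-p_{jt})<0$. Let $m_{it}$ be the largest gap $|p_{it}-p_{jt}|$ over the policies $j$ inverted with $i$, or zero if there are none. The MMRV and Viola's worst rank violation are

$$\mathrm{MMRV}=\frac1{KT}\sum_{t}\sum_{i}m_{it},\qquad \mathrm{WRV}=\frac1T\sum_t\max_im_{it}.$$

*Pairwise accuracy* $A$ is the share of within-task pairs with different outcomes that are not inverted. *Spearman's coefficient* $r_{\rm S}$ is computed within each task, for outcomes without ties, and averaged over tasks. The *pooled correlation* $r$ is Pearson's coefficient over all $KT$ cells.

**Trial counts.** Fix a value of a statistic. Its *trial count* $N$ is the least $n$ such that some procedure with at most $n$ trials has regret at most $\varepsilon$ with probability at least $1-\delta$. This must hold for every $T$ and every pair of tables whose statistic is at least as good as that value.

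Throughout, $K\ge2$, $0<\varepsilon\le\frac1{16}$ and $0<\delta\le\frac1{10}$. Logarithms are natural. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ are universal.

We use two known results on choosing among $m$ policies with outcomes in $[0,1]$. To apply them, run each trial on a uniformly random task.

- **(F1)** Median elimination has regret at most $\varepsilon$ with probability $1-\delta$ after $O(m\varepsilon^{-2}\log(1/\delta))$ trials (Even-Dar et al., 2006).
- **(F2)** Expected regret at most $\varepsilon$ is attainable with $O(m\varepsilon^{-2})$ trials. Run MOSS, whose expected cumulative regret in $n$ rounds is $O(\sqrt{mn})$, and return the policy of a random round (Audibert and Bubeck, 2009).

Without an evaluator, (F1) is optimal (Mannor and Tsitsiklis, 2004). Our baseline is therefore $N_0=K\varepsilon^{-2}\log(1/\delta)$. The appendices contain the proofs.

## 3 What a reported number saves

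An evaluator reduces $K$ policies to a smaller effective number $k$.

**Theorem 1 (the trial count of the MMRV).** *For an MMRV of at most $v\ge0$,*

$$N\asymp\frac{k}{\varepsilon^2}\log\frac1\delta+\frac1{\varepsilon^3}\log\frac Kk,\qquad k=\min\Big\{K,\ \frac1\varepsilon+\frac{Kv}{\varepsilon^2}\Big\}.\tag{1}$$

*The upper bound uses only the order of the scores within each task. The lower bound already holds with two tasks.*

The range $[0,1]$ has room for about $1/\varepsilon$ steps of height $\varepsilon$. A better policy can hide just below any step. Moving it $d$ ranks further down adds about $d\varepsilon/K$ to the MMRV, so each step conceals about $1+Kv/\varepsilon$ candidates. The first term of (1) pays for testing the candidates, and the second for locating the steps. The upper bound says that no arrangement of tasks and errors is harder than this one.

**Theorem 2 (the other statistics).**

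*(i) For a pairwise accuracy of at least $A$, put $D=K^2(1-A)$. For a Spearman coefficient of at least $r_{\rm S}$, put $D=\sqrt{K^3(1-r_{\rm S})}$. In both cases, with $k=\min\{K,(1+D)/\varepsilon\}$,*

$$c\,\frac{k}{\varepsilon^2}\log\frac1\delta\ \le\ N\ \le\ C\,\frac{k}{\varepsilon^2}\log^4\frac K\delta .$$

*(ii) For a pooled correlation of at least $r>0$, $N=0$ if $1-r^2\le2\varepsilon^2/K$, and $N\asymp N_0$ if $1-r^2\ge128\,\varepsilon^2/K$.*

*(iii) For a WRV of at most $w$, $N$ has the order (1) with $v=0$ if $w\le\varepsilon/8$, and $N\asymp N_0$ if $w\ge3\varepsilon/2$.*

The first half of (ii) is Viola's squared-error argument. The second half shows that a slightly lower correlation saves essentially nothing.

**Table 1.** The effective number of policies, capped at $K$. Up to logarithms, the trial count is this number divided by $\varepsilon^2$.

| statistic | effective number of policies | $N\asymp N_0$ once |
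|---|---|---|
| MMRV $v$ | $(1+Kv/\varepsilon)/\varepsilon$ | $v\gtrsim\varepsilon^2$ |
| WRV $w$ | $1/\varepsilon$ below the threshold | $w\gtrsim\varepsilon$ |
| pairwise accuracy $A$ | $(1+K^2(1-A))/\varepsilon$ | $1-A\gtrsim\varepsilon/K$ |
| Spearman $r_{\rm S}$ | $(1+\sqrt{K^3(1-r_{\rm S})})/\varepsilon$ | $1-r_{\rm S}\gtrsim\varepsilon^2/K$ |
| pooled Pearson $r$ | $0$ below the threshold | $1-r^2\gtrsim\varepsilon^2/K$ |

**Only the rank-violation thresholds are free of $K$.** They also tolerate any miscalibration. Suppose $y_{it}=\phi_t(p_{it}+e_{it})$, with unknown increasing functions $\phi_t$ and adversarial errors $|e_{it}|\le\varepsilon/16$. Then $\mathrm{WRV}\le\varepsilon/8$, and the trial count is logarithmic in $K$.

**Published robot validations lie outside the saving regime.** Those collected by Viola compare at most eight policies, and their nonzero MMRVs are at least $.008$. At five points, $1/\varepsilon=20$ and $\varepsilon^2=.0025$, so $k=K$ on either ground. Since (1) hides constants, this comparison indicates orders of magnitude only.

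## 4 How to spend the trials, and how to dispense with trust

**A trial informs its neighbours.** On a given task, a policy ranked above $i$ provides an upper estimate for $i$, and a policy ranked below provides a lower one. The procedure moves its trials toward policies whose two estimates remain far apart. It also caps the weight of every policy, so that a few badly ranked ones cannot mislead the rest.

**The shortlist procedure.** Fix integers $B\ge1$ and $1\le\kappa\le K$. Start with the uniform distribution $q$ on the policies. Repeat the following for $R=\lceil B^2\log(2K/(\kappa\delta))\rceil$ rounds.

1. Draw a task $t$ uniformly. Lay the policies along $[0,1)$ in increasing order of their scores on $t$, giving policy $i$ an interval of length $q_i$. Cut $[0,1)$ into $B$ equal bins.
2. In each bin $b$, draw a uniform point and run one trial, on task $t$, of the policy covering it. Call the result $X_b$. Put $X_0=0$ and $X_{B+1}=1$.
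3. Let $a_{ib}$ be the share of $i$'s interval that lies in bin $b$. Put $u_i=\sum_ba_{ib}X_{b+1}$ and $\ell_i=\sum_ba_{ib}X_{b-1}$.
4. Multiply each $q_i$ by $e^{(u_i-\ell_i)/B}$ and normalise. Project the result, in relative entropy, onto the distributions with every $q_i\le1/\kappa$.

Let $\bar u_i$ and $\bar\ell_i$ be the averages over rounds. Let $S_1$ hold the $\kappa$ policies with the largest $\bar u_i-\bar\ell_i$, and $S_2$ the $\kappa$ with the largest $\bar\ell_i$. The *shortlist* is $S=S_1\cup S_2$.

**Proposition 1.** *On any pair of tables, put $\beta=\min\{BK\cdot\mathrm{MMRV}/\kappa,\ \mathrm{WRV}\}$.*

*(i) The loss $\max_i\mu_i-\max_{i\in S}\mu_i$ is at most $6/B+2\beta$, both in expectation and with probability at least $1-\delta$.*

*(ii) If $R$ is raised to $\lceil B^2\log(2K/\delta)\rceil$, then with probability at least $1-\delta$ every $i\notin S_1$ has $|\mu_i-(\bar u_i+\bar\ell_i)/2|\le3/B+\beta$.*

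Testing the shortlist by (F1) attains (1). By part (ii), testing $S_1$ directly gives all $K$ means within $\varepsilon$, at a total cost of $O(k\varepsilon^{-2}\log(k/\delta)+\varepsilon^{-3}\log(K/\delta))$. So the real policy means that Viola's validation card asks for can be obtained even when most policies are never run.

**An evaluator nobody has validated.** Theorem 1 takes the MMRV on the current policies as given. A team with new policies does not know it, and a value measured on old ones need not transfer. Repeated use removes this difficulty.

Suppose $J$ decisions arrive one at a time, each with its own pair of tables on $K$ policies. An adversary may choose each pair after seeing everything that happened earlier. Let $\bar v$ be the expected average of the $J$ MMRVs. Write $n(v)$ for the right side of (1) at $\delta=\frac1{10}$.

**Theorem 3 (the same saving without trust).** *There is a procedure, given only $K$, $\varepsilon$, $J$ and the score tables, whose expected average regret is at most $\varepsilon$ against every adversary. Its expected total number of trials is at most*

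$$C\,J\,n(\bar v)+C\,K\varepsilon^{-3}\log^2K .$$

*For $\varepsilon\le\frac1{640}$ the first term is optimal up to a constant, even for procedures told that every MMRV is at most $\bar v$.*

The procedure audits a few random decisions by testing every policy. It doubles $\kappa$ when the audits reveal regret, and halves it after a quiet period. In total, the audits cost as much as $O(\varepsilon^{-1}\log^2K)$ decisions made without an evaluator. A poor evaluator increases the number of trials but leaves the regret guarantee intact.

## 5 Related work and limitations

**Evaluators and real trials.** Viola (2026) computes the saving of a top-$k$ screen on published tables, treating their rates as exact. We optimise over all procedures, with the outcomes unknown. Prediction-powered inference (Angelopoulos et al., 2023) and selection with a paired proxy (Ma et al., 2026) reduce the variance of each policy's estimate, but still test every policy. Multi-fidelity bandits assume a numerical bound on the proxy's bias (Kandasamy et al., 2016). Ma and Zhao (2026) show that a surrogate cannot cheapen one certified choice from an unstructured list, and conclude that trust must be amortised. Theorem 3 gives the optimal amortised cost for deployment.

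**Orders and measurements.** The closest technique is that of Okoroafor et al. (2023). They estimate an average of exactly monotone functions on $K$ points with $\Theta(\varepsilon^{-3}\log K)$ queries. Querying at weighted quantiles and applying exponential weights to the widths of the resulting brackets is their idea. Their functions share one order, so selection is trivial in their model. Their argument nevertheless adapts to changing orders, and gives $O(\varepsilon^{-3}\log K)$ at $v=0$ and constant $\delta$. What we add is the tight dependence on rank violations, the lower bound for selection, and Theorems 2 and 3.

Voting with rankings and value queries (Amanatidis et al., 2021) is a related problem, with correct rankings and a multiplicative loss. Filos-Ratsikas and Kalantzis (2026) use two agents whose values have a constant sum to bound deterministic exact queries from below. Our staircase is of the same kind, and its search term is a relative of noisy binary search (Karp and Kleinberg, 2007).

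We also borrow capped weights (Warmuth and Kuzmin, 2008), local repair of monotonicity (Ailon et al., 2008), multilevel estimation (Giles, 2008) and random audits (Cesa-Bianchi et al., 2005).

**Limitations.**

- *Constants.* They are large and unoptimised, and we ran no experiments.
- *Gaps.* Theorem 2(i) is tight only up to logarithms. Parts (ii) and (iii) locate their thresholds up to a constant factor.
- *Worst case.* Particular tables can be much cheaper than $N$. We also treat scores as free.
- *Amortisation.* Theorem 3 bounds the expected average regret. It does not certify each decision.

**Conclusion.** An evaluator that cannot choose a policy by itself can still replace almost all the trials needed to choose one. The number it replaces is governed by the real size of its rank violations. With many policies, an MMRV of $v$ leaves a share of order $\min\{1,v/\varepsilon^2\}$, and a team that decides repeatedly can reach that share without knowing $v$.

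## A The shortlist, and the upper bound of Theorem 1

**Proof of Proposition 1.** The projection in step 4 has the form $q_i=\min\{1/\kappa,z\tilde q_i\}$, where $\tilde q$ is the normalised vector and $z>0$. So all weights stay positive.

*The estimates are nearly valid.* Fix a round, its weights $q$ and its task $t$. Suppose $a_{ib}>0$ and $b<B$. A policy $j$ drawn in bin $b+1$ is either $i$ or scored above $i$, so $p_{jt}\ge p_{it}-m_{jt}$. Each $j$ is drawn there with probability at most $Bq_j\le B/\kappa$. Hence

$$\mathbb E[X_{b+1}\mid q,t]\ \ge\ p_{it}-\min\Big\{\frac B\kappa\sum_jm_{jt},\ \max_jm_{jt}\Big\}.$$

This also holds for $b=B$, since $X_{B+1}=1$. Average over $b$ and $t$, and argue symmetrically for bin $b-1$. In every round and for every $i$,

$$\mathbb E[u_i\mid\text{past}]\ge\mu_i-\beta,\qquad \mathbb E[\ell_i\mid\text{past}]\le\mu_i+\beta.\tag{2}$$

*Few policies have distant estimates.* Put $w_i=u_i-\ell_i\in[-1,1]$. Since $\sum_iq_ia_{ib}=1/B$, the weighted sum telescopes, whatever the trials return:

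$$\langle q,w\rangle=\frac1B\sum_{b=1}^B(X_{b+1}-X_{b-1})\le\frac2B .$$

Let $q^*$ be any distribution with entries at most $1/\kappa$, and let $q'$ be the next round's weights. The Pythagorean inequality for relative entropy, followed by Hoeffding's lemma, gives

$$\mathrm{KL}(q^*\|q')-\mathrm{KL}(q^*\|q)\le-\frac{\langle q^*,w\rangle}B+\log\sum_iq_ie^{w_i/B}\le-\frac{\langle q^*,w\rangle}B+\frac{2}{B^2}+\frac1{2B^2}.$$

This holds on every run for all $q^*$ at once. Sum over rounds and take $q^*$ uniform on $S_1$, whose initial divergence is $\log(K/\kappa)$. The mean of $\bar u_i-\bar\ell_i$ over $S_1$ is then at most $\frac5{2B}+\frac BR\log\frac K\kappa\le\frac4B$. Therefore

$$\bar u_i-\bar\ell_i\le4/B\quad\text{for every }i\notin S_1.\tag{3}$$

*Sampling error.* By (2) and the Azuma–Hoeffding inequality, for each $i$ and $x\ge0$,

$$\Pr[\bar u_i<\mu_i-\beta-x]\le e^{-2Rx^2},\qquad\Pr[\bar\ell_i>\mu_i+\beta+x]\le e^{-2Rx^2}.\tag{4}$$

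Part (ii) follows from (3) and a union bound on (4) at $x=1/B$.

For part (i), fix a best policy $i^*$. Let $\xi$ be the least $x\ge0$ such that $\bar u_{i^*}\ge\mu_{i^*}-\beta-x$ and fewer than $\kappa$ policies have $\bar\ell_i>\mu_i+\beta+x$. By (4) and Markov's inequality,

$$\Pr[\xi>x]\le(2K/\kappa)e^{-2Rx^2}.$$

So $\Pr[\xi>1/B]\le\delta$. Integrating the tail gives $\mathbb E\xi^2\le(1+\log(2K/\kappa))/(2R)\le1/B^2$.

If $i^*\in S$, the loss is zero. Otherwise, some $j\in S_2$ has $\bar\ell_j\le\mu_j+\beta+\xi$, because $|S_2|=\kappa$. Also $\bar\ell_j\ge\bar\ell_{i^*}$. By (3),

$$\mu_j\ge\bar\ell_{i^*}-\beta-\xi\ge\bar u_{i^*}-\frac4B-\beta-\xi\ge\mu_{i^*}-\frac4B-2\beta-2\xi .$$

Both claims of (i) follow. ∎

**Proof of the upper bound in Theorem 1.** Take $B=\lceil24/\varepsilon\rceil$ and $\kappa=\lceil1/\varepsilon+8BKv/\varepsilon\rceil$. If $\kappa\ge K$, then $K=O(k)$ and (F1) suffices.

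Otherwise $1/\varepsilon\le k\le\kappa=O(k)$. Run the shortlist procedure with $\delta/2$. With probability $1-\delta/2$ it loses at most $6/B+2BKv/\kappa\le\varepsilon/2$. It uses

$$BR=O\big(\varepsilon^{-3}\log(K/k)+\varepsilon^{-3}\log(1/\delta)\big)$$

trials. Then apply (F1), with $\varepsilon/2$ and $\delta/2$, to the at most $2\kappa$ shortlisted policies. Since $k\ge1/\varepsilon$, the total has the order (1). ∎

## B Staircases, and the lower bounds

The *record* of a procedure consists of its random seed, its trials and its output. We use two standard facts.

- **(K1)** Let two tables have entries in $[\frac14,\frac34]$ that differ by at most $3\varepsilon$. One trial then has divergence at most $(3\varepsilon)^2/\frac3{16}=48\varepsilon^2$. By the chain rule, the divergence between the laws of the record is at most $48\varepsilon^2$ times the expected number of trials, under the first table, on cells where they differ.
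- **(K2)** If $P(E)\ge\frac12$, then $\mathrm{KL}(P\|Q)\ge\frac12\log\frac1{4Q(E)}$. This follows from $\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2$.

### B.1 The tables

Take two tasks, with scores $y_{i1}=i$ and $y_{i2}=-i$. Given integer *steps* $1\le\theta_1<\dots<\theta_H\le K$ with $H\le1/(8\varepsilon)$, the *staircase* is

$$p_{i1}=\frac14+\frac{\varepsilon i}K+3\varepsilon\,\#\{b:\theta_b<i\},\qquad p_{i2}=1-p_{i1}.$$

Every policy has mean $\frac12$. For $j\le\theta_H$, let $p^j$ be the staircase with $p_{j1}$ raised by $3\varepsilon$. All entries lie in $[\frac14,\frac34]$. In $p^j$, every policy other than $j$ has regret $3\varepsilon/2$.

**Lemma 1.** *Let $d$ be the distance from $j$ to the first step at or after $j$. On $p^j$,*

$$\mathrm{MMRV}\le\frac{3\varepsilon d}K,\qquad\mathrm{WRV}\le\frac{3\varepsilon}2,\qquad1-A\le\frac{2d}{K^2},\qquad1-r_{\rm S}\le\frac{8d^2}{K^3}.$$

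*Proof.* No two outcomes on a task are equal. The inverted pairs are $(j,j+1),\dots,(j,j+d)$ on task 1, each with gap below $3\varepsilon$. So at most $2d$ of the $2K$ terms $m_{it}$ are positive, and $1-A=d/(K(K-1))$. The squared rank differences sum to $d^2+d$, so $1-r_{\rm S}=3(d^2+d)/(K^3-K)$. ∎

### B.2 Testing the candidates

**Lemma 2.** *Fix a staircase with $\theta_H\ge2$, and any score table. If a procedure with at most $n$ trials outputs $j$ on $p^j$ with probability at least $1-\delta$, for every $j\le\theta_H$, then*

$$n\ge\frac{\theta_H}{192\,\varepsilon^2}\log\frac1{4\delta}.$$

*Proof.* Run the procedure on the staircase itself. At most one policy is output with probability above $\frac12$. Among the other $j\le\theta_H$, one receives at most $2n/\theta_H$ trials in expectation. Apply (K1) and (K2) to the staircase and $p^j$, with $E$ the event that the output is not $j$. This gives $96\varepsilon^2n/\theta_H\ge\frac12\log\frac1{4\delta}$. ∎

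### B.3 Locating the steps

**Lemma 3.** *If $\varepsilon K\ge1$, an MMRV of zero has trial count at least $c\,\varepsilon^{-3}\log(\varepsilon K)$.*

*Proof.* Let $H=\lfloor1/(8\varepsilon)\rfloor\ge1/(12\varepsilon)$ and $M=\lfloor K/H\rfloor\ge4\varepsilon K$. Cut the first $HM$ policies into $H$ consecutive blocks of size $M$. Draw each $\theta_b$ uniformly and independently from block $b$. By Lemma 1, every table $p^{\theta_b}$ has MMRV zero.

Take a correct procedure with at most $n$ trials. Let $P$ be the joint law of $\theta$ and the record on the unraised staircase. Let $n_b$ count the trials of policies in block $b$, and fix $b$ with $\mathbb E_Pn_b\le n/H$. Put $x=\varepsilon^2n/H$ and $s=\lfloor1/(400\varepsilon^2)\rfloor$. Let the list $\mathcal L$ hold the output and every policy of block $b$ tried more than $s$ times. Then $|\mathcal L|\le1+400\varepsilon^2n_b$.

*The list must contain the step.* Fix $\theta$, and stop the procedure when it asks for trial number $s+1$ of policy $\theta_b$. The stopped record determines whether $\theta_b\in\mathcal L$. By (K1), its laws on the staircase and on $p^{\theta_b}$ have divergence at most $48\varepsilon^2s\le.12$. By Pinsker's inequality, their total variation distance is below $\frac14$. On $p^{\theta_b}$ the output is $\theta_b$ with probability at least $.9$. Hence $P(\theta_b\in\mathcal L)\ge.65$. By Markov's inequality, the event

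$$E=\{\theta_b\in\mathcal L,\ n_b\le10n/H\}$$

has $P(E)\ge\frac12$.

*Finding the step takes information.* Define $Q$ by drawing $\theta$ as before, but answering trials from the staircase whose step $b$ is moved to the end of its block. The two staircases differ only in block $b$, so $\mathrm{KL}(P\|Q)\le48x$ by (K1). Under $Q$ the record is independent of $\theta_b$, so $Q(E)\le(1+4000x)/M$. By (K2),

$$\log(M/4)\le96x+\log(1+4000x)\le4096x.$$

Thus $n\ge H\log(\varepsilon K)/(4096\,\varepsilon^2)$. ∎

### B.4 Proof of the lower bounds in Theorems 1 and 2(i)

For the MMRV, put $D=Kv/\varepsilon$. All three statistics then have $k=\min\{K,(1+D)/\varepsilon\}$. By Lemma 1, $p^j$ meets the published value whenever $d\le D/3$. Take

$$H=\min\{K,\lfloor1/(8\varepsilon)\rfloor\},\qquad M=\min\{\lfloor K/H\rfloor,\ 1+\lfloor D/3\rfloor\},\qquad\theta_b=bM.$$

Every $j\le HM$ has $d\le M-1\le D/3$, and $HM\ge2$. If $M=\lfloor K/H\rfloor$, then $HM\ge K/2$. Otherwise $H<K$, so $H\ge1/(12\varepsilon)$, and $M\ge(1+D)/4$. In both cases $HM\ge k/48$. Lemma 2 gives $N\ge c\,k\varepsilon^{-2}\log(1/\delta)$.

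The second term of (1) is zero if $\varepsilon K<1$. Otherwise $K/k\le\varepsilon K$, and Lemma 3 supplies it. The larger of the two bounds is at least half their sum. This completes the proof of Theorem 1. ∎

## C The other statistics

### C.1 Pairwise accuracy and Spearman's coefficient

These statistics ignore the size of a gap, but they limit the distance between inverted policies. On task $t$, let $D_t$ be the largest difference in score rank within an inverted pair, or zero if there is none.

Every policy ranked between the members of an inverted pair is inverted with one of them. So task $t$ has at least $D_t$ inverted pairs, and the mean of $D_t$ is at most $K^2(1-A)/2$.

For Spearman's coefficient, consider outcome rank minus score rank. On the farthest inverted pair, these two differences are more than $D_t$ apart, so their squares sum to at least $D_t^2/2$. The task's coefficient $r_{{\rm S},t}$ therefore satisfies $D_t^2\le K^3(1-r_{{\rm S},t})/3$. With Jensen's inequality, in both cases

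$$\frac1T\sum_tD_t\le D.\tag{5}$$

We replace each column by a nearby one that can be computed from few cells and is stable under noise.

**Lemma 4.** *Fix $\lambda\in(0,1]$. For each task $t$ there is a vector $F_t\in[0,1]^K$ with $\|F_t-p_{\cdot t}\|_\infty\le\lambda(1+D_t)$ and the following property. For any $h,\gamma\in(0,\frac12]$, a routine with*

$$O\Big(\Big(\frac{\log K}h+\frac1\lambda\Big)\frac{\log(K/\gamma)}{h^2}\Big)$$

*trials on task $t$ returns $\tilde F\in[0,1]^K$ with $\|\tilde F-F_t\|_\infty\le2h$, with probability at least $1-\gamma$.*

*Proof.* Index the policies by increasing score, and write $x=p_{\cdot t}$.

*A monotone repair.* Put $f_j=x_j=0$ for $j\le0$ and $f_j=x_j=1$ for $j>K$. Start from the interval $(0,K+1)$. On an interval $(a,a')$ with $a'-a\ge2$, take $b=\lfloor(a+a')/2\rfloor$, set $f_b$ to the median of $f_a,x_b,f_{a'}$, and recurse on both halves. The result is nondecreasing. The map $x\mapsto f$ is $1$-Lipschitz in the supremum norm, because the median is.

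Since $\min\{x_b,f_{a'}\}\le f_b\le\max\{x_b,f_a\}$, induction gives

$$\min_{l\ge b}x_l\le f_b\le\max_{l\le b}x_l.$$

Policies more than $D_t$ ranks apart are not inverted. Hence

$$f_{j-D_t-1}\le x_j\le f_{j+D_t+1}.\tag{6}$$

*Envelopes.* With $d$ ranging over the nonnegative integers, define

$$f_j^+=\max_{d}(f_{j+d}-\lambda d),\qquad f_j^-=\min_{d}(f_{j-d}+\lambda d),\qquad F_{t,j}=\operatorname{median}(f_j^-,x_j,f_j^+).$$

Then $f^-\le f\le f^+$. By (6), $x_j$ lies within $\lambda(1+D_t)$ of the interval $[f_j^-,f_j^+]$. This proves the first claim.

*The envelopes usually coincide.* Let $g$ be any nondecreasing sequence in $[0,1]$. Take the least $j\in\{1,\dots,K\}$ with $g_j^+>g_j$, and a $d$ with $g_{j+d}-g_j>\lambda d$. Remove $j,\dots,j+d-1$ and repeat. The rises over the removed intervals sum to at most one, so their lengths sum to at most $1/\lambda$. The same argument applies to $g^-$. So $g_j^-<g_j^+$ for at most $2/\lambda$ policies.

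*The routine.* To read a cell, average $\lceil\log(2K/\gamma)/(2h^2)\rceil$ trials. Imagine these averages $\tilde x$ drawn in advance for all cells. With probability at least $1-\gamma$, $\|\tilde x-x\|_\infty\le h$.

Run the repair on $\tilde x$, but stop on any interval whose end values differ by at most $h$, and fill its interior with the left value. At each of the $O(\log K)$ depths, at most $1/h$ cells are read. The result $g$ is nondecreasing and within $h$ of the full repair of $\tilde x$. On the event above, it is within $2h$ of $f$, and so $g^\pm$ is within $2h$ of $f^\pm$.

Return $\tilde F_j=\operatorname{median}(g_j^-,\tilde x_j,g_j^+)$. This is within $2h$ of $F_{t,j}$. It requires reading $\tilde x_j$ only where $g_j^-<g_j^+$. ∎

**Proof of the upper bound in Theorem 2(i).** If $k=K$, use (F1). Otherwise $k=(1+D)/\varepsilon$ and $K>1/\varepsilon$. Let $h_l=2^{-l}$, and let $L$ be least with $h_L\le\varepsilon/16$. Put $\lambda=\varepsilon/(8(1+D))$ and $\gamma=\varepsilon/(24L)$. Write $\tilde F^{(l)}$ for the routine's output at accuracy $h_l$, with $\tilde F^{(0)}=0$.

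A sample at level $l\in\{1,\dots,L\}$ draws one uniform task and computes $\tilde F^{(l)}-\tilde F^{(l-1)}$ on it with fresh trials. It then clips each coordinate to $[-6h_l,6h_l]$. Average

$$R_l=\lceil4608\,L\,h_l^2\varepsilon^{-2}\log(2K/\delta)\rceil$$

independent samples at level $l$. Let $\hat\mu$ be the sum of the $L$ averages.

Without clipping, the expectations telescope to $\mathbb E\tilde F^{(L)}$. Clipping acts only if one of the two runs fails, so it changes each level's expectation by at most $2\gamma$. By Lemma 4 and (5),

$$|\mathbb E\hat\mu_i-\mu_i|\le(2L+1)\gamma+2h_L+\lambda(1+D)\le3\varepsilon/8.$$

The squared ranges of the independent summands total $\sum_l144h_l^2/R_l\le\varepsilon^2/(32\log(2K/\delta))$. By Hoeffding's inequality, with probability at least $1-\delta$ every $\hat\mu_i$ is within $\varepsilon/8$ of its expectation. Deploying the largest $\hat\mu_i$ then has regret at most $\varepsilon$.

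Since $h_l>\varepsilon/32$, rounding $R_l$ up costs only a constant factor. Also $L=O(\log K)$ and $\log(K/\gamma)=O(\log K)$. The number of trials is therefore

$$O\Big(\frac{L\log(K/\delta)\log K}{\varepsilon^2}\sum_{l=1}^L\Big(\frac{\log K}{h_l}+\frac1\lambda\Big)\Big)=O\Big(\frac{1+D}{\varepsilon^3}\log^4\frac K\delta\Big).\qquad∎$$

### C.2 Proof of Theorem 2(ii) and (iii)

*A high correlation.* The least-squares fit $\hat y$ of $p$ on $y$ is an increasing affine image of $y$. The entries of $p$ have variance at most $\frac14$, so $\|\hat y-p\|_F^2\le KT(1-r^2)/4$. Suppose the policy with the highest mean score has regret $g$. The row means of $\hat y-p$ for this policy and a best one differ by at least $g$, so $\|\hat y-p\|_F^2\ge Tg^2/2$. Thus $g^2\le K(1-r^2)/2\le\varepsilon^2$, and no trial is needed.

*A lower correlation.* Take the staircase with one step, $\theta_1=K$, and use it as the score table. Its entries are at least $\frac3{16}$ from their mean $\frac12$, so its centred version has squared norm at least $9K/128$. The centred version of each $p^j$ is within $3\varepsilon$ of it. The angle between them is therefore acute, with squared sine at most $128\varepsilon^2/K$. So every $p^j$ has correlation at least $r$. Lemma 2 gives $N\ge cN_0$, and (F1) gives the upper bound.

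*The WRV.* If $w\ge3\varepsilon/2$, the same tables meet the published value by Lemma 1, so $N\asymp N_0$. If $w\le\varepsilon/8$, use the parameters of Appendix A for $v=0$. The shortlist loses at most $6/B+2w\le\varepsilon/2$, so that upper bound applies. The lower bound for $v=0$ applies because its tables have WRV zero. ∎

## D Proof of Theorem 3

If $K\le1/\varepsilon$, apply (F2) to all policies at every decision. Assume $K>1/\varepsilon$.

**Levels.** Put $\alpha=\varepsilon/288$ and $B=\lceil12/\alpha\rceil$. Let $\kappa_g=\min\{K,2^g\lceil1/\varepsilon\rceil\}$ for $g=0,\dots,G$, where $G=O(\log K)$ is least with $\kappa_G=K$.

A decision at level $g$ runs the shortlist procedure with $\kappa_g$ and $\delta=\frac1{10}$. It then applies (F2) to the shortlist, with tolerance $\alpha/2$. This takes

$$O\big(\kappa_g\varepsilon^{-2}+\varepsilon^{-3}\log(2\varepsilon K)\big)\tag{7}$$

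trials. Let decision $s$ have level $g_s$, MMRV $v_s$ and regret $\rho_s$. Write $\mathbb E_s$ for expectation given the past and the current tables. By Proposition 1,

$$\mathbb E_s\rho_s\le\alpha+2BKv_s/\kappa_{g_s}.\tag{8}$$

At level $G$ the shortlist holds every policy, so $\mathbb E_s\rho_s\le\alpha$.

**Audits.** Put $\pi=12(G+1)/(\varepsilon J)$. If $\pi>1$, apply (F2) to all policies at every decision, which costs $O(K\varepsilon^{-3}\log K)$ in total. Assume $\pi\le1$.

After each decision, audit it with probability $\pi$. An audit runs $\lceil2\alpha^{-2}\log(2K)\rceil$ trials of every policy on uniform tasks. By the sub-Gaussian maximal inequality, the resulting averages satisfy $\mathbb E\max_i|\hat\mu_i-\mu_i|\le\alpha/2$. Let $Z_s\in[0,1]$ be the deployed policy's regret computed from $\hat\mu$, with $Z_s=0$ if there is no audit. Then

$$|\mathbb E_sZ_s-\pi\,\mathbb E_s\rho_s|\le\pi\alpha.\tag{9}$$

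The audits cost $O(K\varepsilon^{-3}\log^2K)$ trials in expectation.

**Phases.** Put $W=\lceil J/(G+1)\rceil$. Since $J\ge G+1$, we have $\pi W\le24/\varepsilon$. Start at level $0$, and keep the level fixed within a phase.

- A phase ends in an *alarm* once its values $Z_s$ sum to at least one. The level then rises by one, unless it is $G$.
- A phase ends in a *timeout* after $W$ decisions without an alarm. The level then falls by one, unless it is $0$.

**The regret.** There are at most $J/W\le G+1$ timeouts. The alarms below level $G$ exceed the timeouts by at most $G$. Counting a final unfinished phase, at most $3(G+1)$ phases lie below level $G$. In each, the $Z_s$ sum to less than two. So

$$\sum_{s:\,g_s<G}Z_s\le6(G+1)=\pi\varepsilon J/2.$$

By (9), $\mathbb E\sum_{s:g_s<G}(\rho_s-\alpha)\le\varepsilon J/2$. At level $G$, $\mathbb E_s(\rho_s-\alpha)\le0$. The expected average regret is thus at most $\alpha+\varepsilon/2\le\varepsilon$.

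**The cost.** Let $a_g$ count the alarms at level $g$, so that $a_g\le\sum_{s:g_s=g}Z_s$. A phase at level $g\ge1$ follows an alarm at $g-1$, a timeout at $g+1$, or, when $g=G$, an alarm at $G$. The timeouts at $g+1$ number at most $a_g$, since each descent follows an ascent. So level $g$ has at most $a_{g-1}+a_g$ phases, each of at most $W$ decisions.

Put $Y=\sum_s\kappa_{g_s}$. Since $\kappa_g\le2\kappa_{g-1}$,

$$Y\le J\kappa_0+3W\sum_g\kappa_ga_g\le J\kappa_0+3W\sum_s\kappa_{g_s}Z_s .$$

By (8) and (9), $\mathbb E_s[\kappa_{g_s}Z_s]\le2\pi(\alpha\kappa_{g_s}+BKv_s)$. Therefore

$$\mathbb EY\le J\kappa_0+\frac{144\,\alpha}\varepsilon\,\mathbb EY+\frac{144\,BK}\varepsilon\,J\bar v .$$

The coefficient of $\mathbb EY$ on the right is $\frac12$. Also $Y\le JK$. Hence $\mathbb EY=O(Jk)$, where $k$ is the effective number in (1) at $\bar v$. Finally, $\log(2\varepsilon K)\le\log(K/k)+2\varepsilon k$. Summing (7) gives $O(J\,n(\bar v))$ trials in expectation.

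**Optimality.** Apply Appendix B with MMRV bound $\bar v$, tolerance $40\varepsilon$ and $\delta=\frac1{10}$. It gives a finite family of tables and an integer $n_1\ge c\,n(\bar v)$ such that no procedure with fewer than $n_1$ trials succeeds on all of them. By the minimax theorem, there is a law on this family under which every such procedure has regret above $40\varepsilon$ with probability at least $\frac1{10}$.

Draw the $J$ decisions independently from this law. The past then says nothing about the current table. If decision $s$ uses $\tau_s$ trials, truncating it before trial $n_1$ shows that

$$\Pr[\rho_s>40\varepsilon]+\Pr[\tau_s\ge n_1]\ge\tfrac1{10}.$$

Average over $s$ and apply Markov's inequality to both terms. An expected average regret of at most $\varepsilon$ makes the first average at most $\frac1{40}$. Hence $\mathbb E\sum_s\tau_s\ge\frac3{40}Jn_1$. ∎
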